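\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\law}[1]{\langle #1\rangle}
\newcommand{\tom}{\tilde{\omega}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\txi}{\tilde{\xi}}

\title{A Short Proof of the Characterization of\\ Privacy-Constrained Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Xu and Zhao that describes the Blackwell frontier of privacy-constrained signals through two stages of disclosure. The first stage, originally obtained from a decreasing chain of signals, can be written down directly: it announces the posterior about the sensitive variable. The proof covers all standard Borel spaces, takes no limits, and needs no assumption on the privacy-permissible set.
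\end{abstract}

\tableofcontents

\section{Introduction}

Data that help a decision maker often also reveal something sensitive about the people they describe. If this leakage is capped, which releases are the most informative? \citet{he2021} and \citet{strack2024} study the case in which no leakage is tolerated. \citet{xu2025} allow a set $\cP$ of permissible distributions of posteriors about the sensitive variable. Their main result, Theorem~1, says that the undominated signals are exactly those obtained in two stages. The first stage attains a maximal element of $\cP$ and reveals as little else as possible. The second reveals as much as possible without further leakage.

This paper gives a simpler proof of that theorem. The original proof, the only one we know of, appeals to martingale convergence twice: along an increasing chain to reach the frontier of $\cP$, and along a decreasing chain to find the first stage. It also uses Blackwell's theorems on sufficiency and a computation with marginals of dilations. We use none of these. Given an undominated signal $\pi$, we take
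\[
\text{first stage}=\Prob(\text{sensitive variable}\in\cdot\mid\pi),
\qquad
\text{second stage}=\pi .
\]
One second-moment identity and one sampling construction then prove both directions. The two assumptions of \citet{xu2025}, that $\cP$ is closed and that it is a lower set, are not needed.

The tools are familiar. Lemma~\ref{lem:equal} is a version of a textbook fact about conditional expectations \citep[exercises to Section~4.1]{durrett2019}. Lemma~\ref{lem:split} is a conditional form of the splitting lemma \citep{aumann1995,kamenica2011}; the idea of splitting the belief about the sensitive variable while holding the conditional law of the state fixed appears in a footnote to Appendix~A.1 of \citet{xu2025}. Replacing a signal by its posterior goes back to \citet{blackwell1951}. Xu and Zhao themselves merge posteriors with a common marginal when they characterize first stages in their Theorem~2, though not in the proof of their Theorem~1. Our contribution is to use this single merging step in place of the decreasing chain, to verify its minimality in a few lines (Lemma~\ref{lem:first}), and to dispense with the increasing chain. All three lemmas are proved here.

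Section~\ref{sec:model} fixes the notation and Section~\ref{sec:main} states the lemmas and the theorem. Section~\ref{sec:second}, which the proof does not use, shows that the second stage can be chosen one realization at a time. Section~\ref{sec:discussion} concludes, and the Appendix contains the proofs.

\section{Model}\label{sec:model}

The \emph{state} $\tom$ has prior $\mu_0$ on a standard Borel space $\Omega$. The \emph{sensitive variable} $\tth$ is a measurable function of the state, with values in a standard Borel space $\Theta$. For a standard Borel space $X$, the space $\Delta(X)$ of beliefs on $X$ is again standard Borel, so all conditional laws below have regular versions. Equalities between random variables hold almost surely.

A \emph{signal} is a random variable with values in a standard Borel space, jointly distributed with $\tom$. A further signal is added by specifying its conditional law given the state and the signals already present.\footnote{\citet{xu2025} write signals as functions of $\tom$ and an independent uniform variable. Every joint law of the state and finitely many signals can be represented in this way \citep[Lemma~2.22]{kallenberg1997}. As in their arguments, a later signal may use fresh randomness.} The \emph{join} $\pi\vee q$ is the pair $(\pi,q)$. The posteriors induced by $\pi$ are the random beliefs
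\[
\mu_\pi:=\Prob(\tom\in\cdot\mid\pi),\qquad \nu_\pi:=\Prob(\tth\in\cdot\mid\pi).
\]
For $\mu\in\Delta(\Omega)$, let $\mu^\theta$ be the law of $\tth$ under $\mu$. For $\tau\in\Delta(\Delta(\Omega))$, let $\tau^\theta$ be the image of $\tau$ under $\mu\mapsto\mu^\theta$. We write $\law{\pi}$, or $\law{\pi}^\omega$, for the law of $\mu_\pi$. Thus $\nu_\pi=\mu_\pi^\theta$ has law $\law{\pi}^\theta$.

Two random beliefs $a,b$ on $X$ form a \emph{martingale pair} $(a,b)$ if $\E[b\mid a]=a$, meaning that $\E[b(B)\mid a]=a(B)$ for each Borel set $B$. The \emph{Blackwell order} on $\Delta(\Delta(X))$ is that of mean-preserving spreads: $\rho'\succeq\rho$ if there is a martingale pair $(a,b)$ in which $a$ has law $\rho$ and $b$ has law $\rho'$. The conditional law of $b$ given $a$ is the usual \emph{dilation} from $\rho$ to $\rho'$. For signals, $\pi'\succeq\pi$ means $\law{\pi'}\succeq\law{\pi}$. Equivalence and strict dominance are written $\sim$ and $\succ$. By the tower property,
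\begin{equation}\label{eq:tower}
(\mu_\pi,\mu_{\pi\vee q})\quad\text{and}\quad(\nu_\pi,\nu_{\pi\vee q})\quad\text{are martingale pairs.}
\end{equation}
In particular $\pi\vee q\succeq\pi$.

\subsection{Privacy-Constrained Signals}

The \emph{privacy-permissible set} $\cP$ is any set of distributions on $\Delta(\Theta)$ with mean $\mu_0^\theta$.

\begin{definition}
The set of \emph{$\cP$-privacy-constrained signals} is $\Pi_\cP:=\{\pi:\law{\pi}^\theta\in\cP\}$. The \emph{Blackwell frontiers} $\overline{\cP}$ and $\overline{\Pi}_\cP$ consist of those elements of $\cP$ and $\Pi_\cP$, respectively, that no element of the same set strictly dominates.
\end{definition}

\section{Characterization of Privacy-Constrained Signals}\label{sec:main}

We first recall the two stages of \citet{xu2025}.

\begin{definition}[Stage 1]
An \emph{extension} of $\gamma\in\Delta(\Delta(\Theta))$ is a distribution $\tau$ on $\Delta(\Omega)$ with mean $\mu_0$ and $\tau^\theta=\gamma$. It is \emph{minimum-informative} if it strictly dominates no extension of $\gamma$. The set of these extensions is $\underline{\mathcal T}_\gamma$.
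\end{definition}

\begin{definition}[Stage 2]\label{def:second}
A signal $q$ is \emph{conditionally privacy-preserving} given a signal $\sigma$ if $\nu_{\sigma\vee q}=\nu_\sigma$. Let $Q_\sigma$ be the set of such signals. A signal $q\in Q_\sigma$ is \emph{Blackwell-undominated given $\sigma$}, written $q\in\overline{Q}_\sigma$, if no $q'\in Q_\sigma$ satisfies $\sigma\vee q'\succ\sigma\vee q$.
\end{definition}

The first lemma turns an equality of laws into an equality of beliefs.

\begin{lemma}\label{lem:equal}
Let $(a,b)$ be a martingale pair. If the law of $a$ equals, or more generally dominates, the law of $b$, then $a=b$.
\end{lemma}

In particular, $\succeq$ is antisymmetric on laws. So $\pi\sim\pi'$ means $\law{\pi}=\law{\pi'}$, and a law is undominated in a set exactly when every member that dominates it is equal to it.

The second lemma says that any spread of beliefs, about the state or about the sensitive variable, can be realized by adding a signal.

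\begin{lemma}\label{lem:split}
Let $\xi$ stand for $\omega$ or $\theta$. If $\rho\succeq\law{\pi}^\xi$, then $\law{\pi\vee q}^\xi=\rho$ for some signal $q$.
\end{lemma}

The third lemma supplies the first stage. The random belief $\nu_\pi$ is itself a signal, which pools all realizations of $\pi$ that lead to the same belief about $\tth$.

\begin{lemma}\label{lem:first}
For any signal $\pi$, the signal $\sigma:=\nu_\pi$ satisfies $\nu_\sigma=\nu_\pi$, and $\law{\sigma}$ is a minimum-informative extension of $\law{\pi}^\theta$.
\end{lemma}

We can now state Theorem~1 of \citet{xu2025}, for arbitrary $\cP$ and with the decomposition made explicit.

\begin{theorem}[Characterization of Privacy-Constrained Signals]\label{thm:main}
We have $\pi\in\overline{\Pi}_\cP$ if and only if
\[
\pi\sim\sigma\vee q
\]
for some $\gamma\in\overline{\cP}$, some signal $\sigma$ with $\law{\sigma}\in\underline{\mathcal T}_\gamma$, and some $q\in\overline{Q}_\sigma$. In that case one may take $\gamma=\law{\pi}^\theta$, $\sigma=\nu_\pi$ and $q=\pi$.
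\end{theorem}

\begin{remark}
Lemma~\ref{lem:first} also avoids a difficulty in the original argument: the limit of a strictly decreasing sequence of extensions need not be minimum-informative. Let $\tom=(x_0,x_1,\dots)$ consist of independent fair bits and let $\tth$ be constant. The signals $\pi_t=(x_0,x_t,x_{t+1},\dots)$, $t\ge1$, decrease strictly from full revelation. Their limit still reveals $x_0$, whereas the only minimum-informative extension reveals nothing. An argument by descent therefore needs an additional rule for choosing the sequence.
\end{remark}

\section{Blackwell Frontier of the Second Stage}\label{sec:second}

Definition~\ref{def:second} compares second stages through their joins with $\sigma$, as does the proof in \citet{xu2025}. In their Example~3, an undominated signal is instead chosen after each realization of $\sigma$. The two notions agree, so Theorem~\ref{thm:main} holds with either one.

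\begin{proposition}\label{prp:second}
For $q\in Q_\sigma$, the following are equivalent.
\begin{enumerate}
\item[(1)] $q\in\overline{Q}_\sigma$.
\item[(2)] $\tom$ is almost surely a measurable function of $(\sigma,q,\tth)$.
\item[(3)] For almost every $s$, under $\Prob(\cdot\mid\sigma=s)$, the signal $q$ is undominated among the signals independent of $\tth$.
\end{enumerate}
\end{proposition}

Condition (2) is the conditional revelation property of the quantile signals of \citet{strack2024}; see also \citet[Lemma~4.1]{wang2024} for inferential privacy. Its necessity rests on a functional representation of the state, a device already used in privacy design, for example by \citet{zamani2022}.

\section{Discussion and Future Work}\label{sec:discussion}

The decomposition depends only on how conditional expectations behave, and not on the shape of $\cP$. Regularity of $\cP$ does matter for a different question, which is outside Theorem~\ref{thm:main}: whether each feasible signal is dominated by one on the frontier. For arbitrary $\cP$, both frontiers may be empty. Our proof also leaves untouched the problem, raised by \citet{xu2025}, of computing $\overline{\cP}$ for constraints beyond ex-post and posterior-mean privacy.

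\appendix

\section{Appendix}

\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:equal}]
For any martingale pair and any Borel set $B$,
\[
\E[b(B)^2]-\E[a(B)^2]=\E\big[(b(B)-a(B))^2\big]\ge0 .
\]
The left side depends only on the two laws. By hypothesis there is also a martingale pair with these laws exchanged, so the left side is zero and $a(B)=b(B)$. Letting $B$ range over a countable generating algebra gives $a=b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $m_s:=\Prob(\txi\in\cdot\mid\pi=s)$ and let $K$ be a dilation from $\law{\pi}^\xi$ to $\rho$. Draw in succession
\[
s\text{ from the law of }\pi,\quad
b\text{ from }K(\cdot\mid m_s),\quad
x\text{ from }b,\quad
w\text{ from }\Prob(\tom\in\cdot\mid\pi=s,\txi=x).
\]
Since $K$ preserves means, $x$ has law $m_s$ given $s$. Hence $(s,x,w)$ has the same law as $(\pi,\txi,\tom)$, and we may identify the two triples. Take $q:=b$. The law of $x$ given $(s,b)$ is $b$, and $b$ has law $\rho$. That is, $\law{\pi\vee q}^\xi=\rho$.
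\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Since $\sigma=\nu_\pi$ is a function of $\pi$, we have $\nu_\sigma=\E[\nu_\pi\mid\sigma]=\sigma$. So $\law{\sigma}$ is an extension of $\gamma:=\law{\pi}^\theta$. Write $\mu_\sigma=h(\sigma)$ with $h$ measurable. As $\sigma=\nu_\sigma=\mu_\sigma^\theta$,
\begin{equation}\label{eq:graph}
\mu=h(\mu^\theta)\qquad\text{for $\law{\sigma}$-almost every }\mu .
\end{equation}

Let $\tau\preceq\law{\sigma}$ be an extension of $\gamma$, and take a martingale pair $(a,b)$ with laws $\tau$ and $\law{\sigma}$. Then $(a^\theta,b^\theta)$ is a martingale pair whose two laws are both $\gamma$, so $a^\theta=b^\theta$ by Lemma~\ref{lem:equal}. By \eqref{eq:graph}, $b=h(a^\theta)$ is a function of $a$. Therefore $b=\E[b\mid a]=a$, and $\tau=\law{\sigma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
``If''. We have $\law{\pi}^\theta=\law{\sigma\vee q}^\theta=\gamma$, so $\pi\in\Pi_\cP$. Let $\pi'\in\Pi_\cP$ dominate $\pi\sim\sigma\vee q$. Lemma~\ref{lem:split} with $\xi=\omega$ gives $q'$ such that $\sigma\vee q\vee q'\sim\pi'$. By \eqref{eq:tower}, $(\nu_\sigma,\nu_{\sigma\vee q\vee q'})$ is a martingale pair. Its laws are $\gamma\in\overline{\cP}$ and $\law{\pi'}^\theta\in\cP$, so they coincide, and Lemma~\ref{lem:equal} gives $q\vee q'\in Q_\sigma$. Since $q\in\overline{Q}_\sigma$, it follows that $\pi'\sim\sigma\vee q\vee q'\sim\sigma\vee q\sim\pi$. Thus $\pi\in\overline{\Pi}_\cP$.

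``Only if''. Let $\pi\in\overline{\Pi}_\cP$ and $\gamma:=\law{\pi}^\theta$. If $\gamma'\in\cP$ dominates $\gamma$, Lemma~\ref{lem:split} with $\xi=\theta$ gives $r$ such that $\law{\pi\vee r}^\theta=\gamma'$. The signal $\pi\vee r$ lies in $\Pi_\cP$ and dominates $\pi$, so $\pi\vee r\sim\pi$ and $\gamma'=\gamma$. Thus $\gamma\in\overline{\cP}$.

Put $\sigma:=\nu_\pi$. As $\sigma$ is a function of $\pi$, the signals $\sigma\vee\pi$ and $\pi$ induce the same posteriors. Lemma~\ref{lem:first} gives $\law{\sigma}\in\underline{\mathcal T}_\gamma$ and $\nu_{\sigma\vee\pi}=\nu_\pi=\nu_\sigma$, so $\pi\in Q_\sigma$. For any $q'\in Q_\sigma$ we have $\law{\sigma\vee q'}^\theta=\gamma\in\cP$, so $\sigma\vee q'$ cannot strictly dominate $\pi\sim\sigma\vee\pi$. Thus $\pi\in\overline{Q}_\sigma$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:second}}

We use the following fact \citep[Lemma~2.22]{kallenberg1997}: for any Markov kernel $L$ into a standard Borel space, there is a jointly measurable $f$ such that, for every $z$, $f(z,u)$ has law $L(\cdot\mid z)$ when $u$ is uniform on $[0,1]$.

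\begin{proof}[Proof of Proposition~\ref{prp:second}]
Put $\pi:=\sigma\vee q$, and let $L$ be the conditional law of $\tom$ given $(\pi,\tth)$.

``(1)$\Rightarrow$(2)''. Choose $f$ as above. If $u$ is uniform and independent of $(\pi,\tth)$, then $(\pi,\tth,f(\pi,\tth,u))$ has the law of $(\pi,\tth,\tom)$. We may therefore add such a signal $u$ with $\tom=f(\pi,\tth,u)$. Then $q\vee u\in Q_\sigma$, so $\pi\vee u\sim\pi$ by (1), and $\mu_{\pi\vee u}=\mu_\pi$ by Lemma~\ref{lem:equal}. Thus $u$ is independent of $\tom$ given $\pi$. Being also independent of $\pi$, it is independent of $(\pi,\tom)$. By Fubini's theorem, $\tom=f(\pi,\tth,u_0)$ for some constant $u_0$.

``(2)$\Rightarrow$(1)''. Let $q'\in Q_\sigma$ with $\sigma\vee q'\succeq\pi$. Lemma~\ref{lem:split} gives $r$ such that $\pi\vee r\sim\sigma\vee q'$. Both $\nu_\pi$ and $\nu_{\pi\vee r}$ have law $\law{\sigma}^\theta$, so they are equal by Lemma~\ref{lem:equal}. Given $\pi$, the signal $r$ is thus independent of $\tth$, and by (2) also of $\tom$. Hence $\sigma\vee q'\sim\pi\vee r\sim\pi$.

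``(2)$\Leftrightarrow$(3)''. Condition (2) says that $L(\cdot\mid\sigma,q,\tth)$ is almost surely a point mass. For almost every $s$, under $\Prob_s:=\Prob(\cdot\mid\sigma=s)$, the signal $q$ is independent of $\tth$, and $L(\cdot\mid s,q,\tth)$ is the conditional law of $\tom$ given $(q,\tth)$. So (2) holds under $\Prob$ exactly when it holds under almost every $\Prob_s$. Now apply the equivalence of (1) and (2) under $\Prob_s$, where $\sigma$ is constant.
\end{proof}

\end{document}
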